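\documentclass[11pt]{article}

\usepackage{amsmath, amssymb, amsthm}

\def\P{{\rm P}}
\def\E{{\rm E}}
\def\NS{{\rm NS}}
\def\bR{{\mathbb R}}
\def\cN{{\mathcal N}}
\def\cP{{\mathcal P}}
\def\one{{\bf 1}}
\def\vt{\vartheta}
\def\ve{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{Tight Bounds on the Noise Sensitivity and Learnability of Deep, Sparsely Activated ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the worst-case noise sensitivity of deep ReLU classifiers with unrestricted weights. Suppose that an input is drawn from a product distribution and that each of its coordinates is resampled with probability $\delta$. We prove that the output of a network with hidden layers of widths $n_1,\dots,n_L$ changes with probability $O(\sqrt{\delta}\prod_l (n_l+1))$. This extends Peres's theorem from a single perceptron to networks of any depth. Inputs that activate at most $k$ of the $n$ units in each layer contribute only $O((2k+1)^L\sqrt{\delta\ln(en/k)})$ to this probability. Networks with skip connections attain these bounds up to absolute constants. Consequently, deep sparsely activated networks are agnostically learnable under product distributions on $\{-1,1\}^d$ and under the Gaussian distribution, to any fixed accuracy, in time $d^{O((2k+1)^{2L}\ln(en/k))}$. A quasi-polynomial bound was previously known for one hidden layer with bounded weights and sparsity at every input. For $n\ge 2k$, we show that our exponent is optimal for statistical query algorithms.
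\end{abstract}

\section{Introduction}

A useful classifier should rarely change its decision when a small random fraction of its input features is corrupted. The probability of such a change is called the {\em noise sensitivity} \cite{bks99}. Peres \cite{pe04} proved that for a single perceptron on the Boolean cube it is $O(\sqrt{\delta})$, where $\delta$ is the noise rate, whatever the weights and the dimension. Bounds of this kind also yield learning algorithms, because functions of low noise sensitivity are close to polynomials of low degree \cite{kos04,kkms08}.

Peres's theorem has been extended to arbitrary product distributions \cite{bow10}. It gives the bound $O(n\sqrt\delta)$ for any Boolean function of $n$ half-spaces \cite{kos04}, which Kane \cite{ka14} improved to $O(\sqrt{\delta\ln n})$ for intersections. ReLU units, however, pass on real numbers. Even with one hidden layer of $n$ units, the decision boundary can involve exponentially many hyperplanes, and applying \cite{kos04} to a network with $U$ units gives only $2^{O(U)}\sqrt\delta$. For Gaussian inputs one can instead count sign changes along curves, as in \cite{ka11}, but this method is not available on the cube. Other studies of the sensitivity of deep networks assume random weights \cite{dkl19,jsz23}.

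In trained ReLU networks, a typical input often activates only a small fraction of the units \cite{gbb11,lial23}. Awasthi, Dikkala, Kamath, and Meka \cite{adkm24} initiated the study of learning such networks. They considered one hidden layer of $n$ units, of which at most $k$ are active at {\em every} point of $\{-1,1\}^d$. By bounding the sensitivity of the real-valued output, they obtained an algorithm for the uniform distribution whose running time is $d$ raised to a polynomial in $k$, $\ln(dn)$, the inverse accuracy, and bounds on the weights. Networks with more hidden layers were left open. We address the following question:

\begin{quote}
{\em How sensitive to noise can a deep ReLU network be, and how much does sparse activation reduce its sensitivity and the cost of learning it?}
\end{quote}

We show that for $L$ hidden layers of width $n$ with at most $k$ active units per layer, both answers are governed by the number
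$$\Gamma=\bigl(\min\{n,2k\}+1\bigr)^L\sqrt{\ln(en/k)}.$$
The worst-case noise sensitivity is $\Theta(\min\{1,\Gamma\sqrt\delta\})$. The longest parity that can be predicted with a constant advantage has $\Theta(\Gamma^2)$ bits. Agnostic learning to a fixed accuracy takes time $d^{O(\Gamma^2)}$, and statistical query algorithms need $d^{\Omega(\Gamma^2)}$. The weights are arbitrary, and sparsity is needed only on most inputs. The choice $k=n$ covers all ReLU networks; to our knowledge, the results on the cube are new in this case as well.

Our analysis follows the partition of the input space as it is refined by successive layers. A summation by parts inside each cell bounds the newly created boundary by a multiple of the old boundary plus a term controlled by concentration of measure. For the whole cube and a union of half-spaces, this is the argument of Kane \cite{ka14}, which is also used in \cite{adkm24}. We localize it to arbitrary cells, so that it can be iterated. We also cap the number of active units at $k+\frac12$, which removes any assumption on the non-sparse inputs and gives the exact growth factor $2k+1$ per layer.

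Section~\ref{sec:prel} fixes the notation. Section~\ref{sec:prob} defines noise sensitivity and treats first a single perceptron and then a single layer. Section~\ref{sec:deep} contains the upper and lower bounds for deep networks, and Section~\ref{sec:learn} applies them to learning. Section~\ref{sec:disc} discusses the scope of the results.

\section{Preliminaries}\label{sec:prel}

Let $\rho(t)=\max\{t,0\}$, and let $\vt(t)$ be $1$ for $t>0$ and $0$ otherwise. A {\em network} $\cN$ has an input $x\in\bR^d$ and $L\ge 1$ {\em hidden layers} of widths $n_1,\dots,n_L$. The $j$-th unit of the layer $l$ outputs $\rho(z_{l,j}(x))$, where $z_{l,j}$ is an affine function of $x$ and of the outputs of the units in the earlier layers. Thus {\em skip connections} are allowed. The {\em real output} $g_\cN(x)$ is an affine function of $x$ and of the outputs of all hidden units, and the {\em classifier} computed by $\cN$ is
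$$f_\cN(x):=\vt(g_\cN(x)).$$
All weights and biases are arbitrary real numbers.

We denote by $A_l(x):=\{j \mid z_{l,j}(x)>0\}$ the set of {\em active units} of the layer $l$, and by
$$\pi_\cN(x):=(A_1(x),\dots,A_L(x),f_\cN(x))$$
the {\em pattern} of $x$. Throughout the paper, the widths and integers $k_l$ with $1\le k_l\le n_l$ are fixed. The set of {\em sparse inputs} is
$$S_\cN:=\{x\in\bR^d \mid |A_l(x)|\le k_l \mbox{ for } l=1,\dots,L\}.$$
The numbers $k_l$ place no restriction on the network; they only define this set. We put
$$b_l:=\min\{n_l,2k_l\}+1,\qquad \lambda_l:=\ln\frac{en_l}{k_l},$$
$$B:=\prod_{l=1}^L b_l,\qquad \lambda:=\max_l\lambda_l,\qquad \Gamma:=B\sqrt\lambda,\qquad \Gamma_1:=B\sqrt{\lambda_1}.$$
Upper bounds will be stated in terms of $\Gamma$ and lower bounds in terms of $\Gamma_1$. The two numbers coincide when all layers have the same ratio $n_l/k_l$. In particular, in the {\em dense case}, where $k_l=n_l$ for all $l$, we have $S_\cN=\bR^d$ and $\Gamma=\Gamma_1=\prod_l(n_l+1)$.

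Let $\Omega_m:=\{-1,1\}^m$. Unless stated otherwise, $\P$ and $\E$ refer to a uniformly distributed $x\in\Omega_m$. We write $x^i$ for $x$ with its $i$-th coordinate negated. The {\em boundary} of $C\subseteq\Omega_m$, and that of a family $\cP$ of disjoint subsets of $\Omega_m$ (called {\em cells}), are
$$I(C):=\sum_{i=1}^m\P[x\in C,\ x^i\notin C],\qquad I(\cP):=\sum_{C\in\cP}I(C).$$
The cells need not cover the cube.

A {\em half-space} is a set $H=\{x \mid w\cdot x+c>0\}$, where $w=0$ is allowed. Its {\em sign vector} $\sigma\in\Omega_m$ has $\sigma_i=1$ if $w_i\ge0$ and $\sigma_i=-1$ otherwise. By Hoeffding's inequality, $\P[|\sigma\cdot x|>u]\le 2e^{-u^2/(2m)}$. Integrating over $u\ge t$, we get
\begin{equation}\label{eq:tail}
\E\,\rho(|\sigma\cdot x|-t)\le\sqrt{2\pi m}\;e^{-t^2/(2m)}\qquad\mbox{for all } t\ge 0.
\end{equation}

\section{Probabilistic approach to sensitivity}\label{sec:prob}

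Let $\mu=\mu_1\times\dots\times\mu_d$ be a product distribution on $\bR^d$ and $\delta\in(0,1]$. Draw $x$ from $\mu$, and obtain $x'$ by replacing each coordinate $x_t$, independently with probability $\delta$, by a fresh sample from $\mu_t$. We define the {\em noise sensitivity of $\cN$ on sparse inputs} as
$$\NS(\cN,\mu,\delta):=\P[\,x\in S_\cN \mbox{ and } f_\cN(x')\ne f_\cN(x)\,].$$
The perturbed input $x'$ is not required to be sparse. In the dense case this is the usual noise sensitivity. In general, the usual noise sensitivity exceeds it by at most $\mu(\bR^d\setminus S_\cN)$.

We will reduce the estimation of $\NS$ to that of boundaries in the cube. For $\sigma\in\Omega_m$ and $\tau:\Omega_m\to\bR$, define the {\em oriented difference}
$$D^\sigma_i\tau(x):=\sigma_ix_i\,\bigl(\tau(x)-\tau(x^i)\bigr).$$
It has the same value at $x$ and at $x^i$. The following lemma is a summation by parts inside an arbitrary set.

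\begin{lemma}\label{le:parts}
For all $C\subseteq\Omega_m$, $\sigma\in\Omega_m$, and $\tau:\Omega_m\to\bR$,
$$\sum_{i=1}^m\E\bigl[\one_{\{x,x^i\in C\}}D^\sigma_i\tau(x)\bigr]\le
2\,\E\bigl[\one_C(x)\tau(x)\,\sigma\cdot x\bigr]+2\sum_{i=1}^m\E\bigl[\one_{\{x\in C,\,x^i\notin C\}}|\tau(x)|\bigr].$$
\end{lemma}

\begin{proof}
The substitution $x\mapsto x^i$ preserves the event $\{x,x^i\in C\}$ and negates $x_i$. Hence the $i$-th term on the left equals $2\,\E[\one_{\{x,x^i\in C\}}\tau(x)\sigma_ix_i]$. Now write $\one_{\{x,x^i\in C\}}=\one_C(x)-\one_{\{x\in C,\,x^i\notin C\}}$ and sum over $i$.
\end{proof}

Consider first a single perceptron, that is, a half-space $H$ with a sign vector $\sigma$. If $x\in H$ and $x^i\notin H$, then $w_ix_i>0$, and so
\begin{equation}\label{eq:orient}
x\in H,\ x^i\notin H\quad\Longrightarrow\quad\sigma_ix_i=1.
\end{equation}
Thus $D^\sigma_i\one_H(x)$ is $1$ if $H$ separates $x$ from $x^i$, and $0$ otherwise. With $C=\Omega_m$ and $\tau=\one_H-\frac12$, Lemma~\ref{le:parts} gives the classical fact that $H$ separates $x$ from at most $\E|\sigma\cdot x|\le\sqrt m$ of its neighbors on average.

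For a whole layer, we need functions $\tau_j$ that detect changes of the set of active units, but whose total size depends only on $k$. The telescoping in the next proof extends the one used by Kane \cite{ka14} for unions of half-spaces.

\begin{lemma}\label{le:weights}
Let $H_1,\dots,H_n$ be half-spaces with sign vectors $\sigma^{(1)},\dots,\sigma^{(n)}$, let $1\le k\le n$, and let $b=\min\{n,2k\}+1$. Put $A(x)=\{j \mid x\in H_j\}$ and $s(x)=\one_{\{|A(x)|\le k\}}$. Then there are functions $\tau_1,\dots,\tau_n:\Omega_m\to[-1,1]$ such that for all $x$ and $i$,
\begin{align}
s(x)+2\sum_{j=1}^n|\tau_j(x)|&\le b,\label{eq:mass}\\
\sum_{j=1}^nD_i^{\sigma^{(j)}}\tau_j(x)&\ge\frac{s(x)+s(x^i)}2\;\one_{\{A(x)\ne A(x^i)\}}.\label{eq:detect}
\end{align}
\end{lemma}

\begin{proof}
If $n\le 2k$, take $\tau_j=\one_{H_j}-\frac12$. Then (\ref{eq:mass}) holds because $b=n+1$. By (\ref{eq:orient}), the left side of (\ref{eq:detect}) equals $|A(x)\triangle A(x^i)|$, so (\ref{eq:detect}) holds too.

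Let $n>2k$. For $j=0,\dots,n$, define the capped count
$$M_j(x):=\min\bigl\{\,|A(x)\cap\{1,\dots,j\}|,\ k+\tfrac12\,\bigr\},$$
and put $\tau_j:=M_j-M_{j-1}$. Then $0\le\tau_j\le\one_{H_j}$ and $\sum_j\tau_j=M_n$. We have $M_n(x)\le k$ when $s(x)=1$, and $M_n(x)=k+\frac12$ when $s(x)=0$. This gives (\ref{eq:mass}).

If $s(x)=s(x^i)=1$, then $\tau_j=\one_{H_j}$ at both points, and (\ref{eq:detect}) follows as before. For the remaining cases, put $\Delta_j:=|M_j(x)-M_j(x^i)|$. We claim that
\begin{equation}\label{eq:tele}
\Delta_j-\Delta_{j-1}\le D_i^{\sigma^{(j)}}\tau_j(x).
\end{equation}
If neither point lies in $H_j$, both sides are zero. If exactly one does, we may assume by symmetry that it is $x$. By (\ref{eq:orient}), the right side is then $\tau_j(x)$, and (\ref{eq:tele}) is the triangle inequality. If both points lie in $H_j$, then at both of them $M_j$ is obtained from $M_{j-1}$ by the map $a\mapsto\min\{a+1,k+\frac12\}$. This map is nondecreasing and $1$-Lipschitz. Hence $\Delta_j-\Delta_{j-1}=-|\tau_j(x)-\tau_j(x^i)|$, which implies (\ref{eq:tele}).

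Summing (\ref{eq:tele}) over $j$, we see that the left side of (\ref{eq:detect}) is at least $\Delta_n$. This number is always nonnegative, and it is at least $\frac12$ when $s(x)\ne s(x^i)$.
\end{proof}

We can now bound the effect of one layer on a family of cells. The half-spaces may be chosen differently in each cell.

\begin{theorem}\label{th:layer}
Let $\cP$ be a family of at most $N$ disjoint subsets of $\Omega_m$, where $N\ge1$. Let $1\le k\le n$ and $b=\min\{n,2k\}+1$. For each $C\in\cP$, let $H_{C,1},\dots,H_{C,n}$ be half-spaces, and put $A_C(x)=\{j \mid x\in H_{C,j}\}$. Let $\cP'$ consist of the nonempty sets
$$\{x\in C \mid A_C(x)=A\},\qquad C\in\cP,\quad |A|\le k.$$
Then $|\cP'|\le N(en/k)^k$ and
$$I(\cP')\le b\,\Bigl(I(\cP)+4\sqrt{m\ln(eNn/k)}\Bigr).$$
\end{theorem}

\begin{proof}
The first claim follows from $\sum_{i\le k}\binom ni\le(en/k)^k$.

Fix $C\in\cP$, and let $s_C$, $\sigma^{(C,j)}$, and $\tau_{C,j}$ be as in Lemma~\ref{le:weights} for its half-spaces. The cells of $\cP'$ contained in $C$ have total boundary
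$$\sum_i\E\bigl[\one_{\{x\in C,\,x^i\notin C\}}s_C(x)\bigr]
+\sum_i\E\bigl[\one_{\{x,x^i\in C\}}s_C(x)\one_{\{A_C(x)\ne A_C(x^i)\}}\bigr].$$
By the symmetry $x\mapsto x^i$, the factor $s_C(x)$ in the second sum can be replaced by $\frac12(s_C(x)+s_C(x^i))$. We apply (\ref{eq:detect}), then Lemma~\ref{le:parts} for each $j$, and finally (\ref{eq:mass}). This bounds the total by
$$b\,I(C)+2\sum_j\E\bigl[\one_C(x)\tau_{C,j}(x)\,\sigma^{(C,j)}\cdot x\bigr].$$

Let $t=\sqrt{2m\ln(eNn/k)}$. As $|\tau_{C,j}|\le1$ and $\sum_j|\tau_{C,j}|\le b/2$,
$$2\sum_j\tau_{C,j}(x)\,\sigma^{(C,j)}\cdot x\le bt+2\sum_j\rho\bigl(|\sigma^{(C,j)}\cdot x|-t\bigr).$$
We sum over the disjoint cells and use (\ref{eq:tail}) for each of the at most $Nn$ sign vectors:
$$I(\cP')\le b\,I(\cP)+bt+2Nn\sqrt{2\pi m}\,\frac{k}{eNn}\le b\,I(\cP)+bt+2k\sqrt m.$$
Since $k\le b$ and $\ln(eNn/k)\ge1$, the statement follows.
\end{proof}

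Theorem~\ref{th:layer} shows that a layer multiplies the existing boundary by at most $b$. The number of cells, which can be exponentially large, enters only through an additive term of order $b\sqrt{m\ln N}$.

\section{Noise sensitivity of deep ReLU networks}\label{sec:deep}

We apply Theorem~\ref{th:layer} to the usual decomposition of a ReLU network into linear regions \cite{mpcb14}. We use it in the layer-by-layer form of \cite[Theorem~4.1]{ku26}, in which each unit contributes one half-space to each cell. In \cite{ku26}, this description is combined with concentration of measure to bound the effect of noise at points far from the cell boundaries. Here we bound the boundaries themselves.

\begin{theorem}\label{th:cube}
For every $m$ and every network $\cN$ with $m$ inputs,
$$\sum_{i=1}^m\P\bigl[\,x\in S_\cN \mbox{ and } \pi_\cN(x^i)\ne\pi_\cN(x)\,\bigr]\le 28\,\Gamma\sqrt m.$$
\end{theorem}

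\begin{proof}
Regard the output as a layer $L+1$ with the single function $z_{L+1,1}=g_\cN$, and with $n_{L+1}=k_{L+1}=1$, $b_{L+1}=2$, and $\lambda_{L+1}=1\le\lambda$. Let $\cP_0=\{\Omega_m\}$. For $l\ge1$, let $\cP_l$ consist of the nonempty subsets of $\Omega_m$ obtained by prescribing $A_1(x),\dots,A_l(x)$, where the prescribed sets have at most $k_1,\dots,k_l$ elements, respectively. The sum in the statement is $I(\cP_{L+1})$.

On a cell $C\in\cP_{l-1}$, each unit of the first $l-1$ layers either outputs zero throughout $C$ or outputs its argument throughout $C$. By induction on the layers, every $z_{l,j}$ agrees on $C$ with an affine function of $x$. So the unit $j$ of the layer $l$ is active on $C\cap H_{C,j}$ for some half-space $H_{C,j}$, and $\cP_l$ arises from $\cP_{l-1}$ as in Theorem~\ref{th:layer}.

By the first claim of that theorem, $|\cP_{l-1}|\le N:=e^{\lambda(k_1+\dots+k_{l-1})}$. Let $B_l=b_1\cdots b_l$ and $B_0=1$. Since $b_j\ge k_j+1$ for every $j$,
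$$\ln(eNn_l/k_l)\le\lambda\,(1+k_1+\dots+k_{l-1})\le\lambda B_{l-1}.$$
The second claim of Theorem~\ref{th:layer} therefore gives
$$\frac{I(\cP_l)}{B_l}\le\frac{I(\cP_{l-1})}{B_{l-1}}+4\sqrt{\frac{m\lambda}{B_{l-1}}}.$$
We have $I(\cP_0)=0$, $B_{l-1}\ge2^{l-1}$, and $B_{L+1}=2B$. Hence
$$I(\cP_{L+1})\le 8B\sqrt{m\lambda}\,\sum_{l\ge0}2^{-l/2}\le28\,\Gamma\sqrt m.$$
\end{proof}

The passage from boundaries to noise uses the random grouping of coordinates due to Peres \cite{pe04}, in the version for product distributions from \cite{bow10}. By a {\em Gaussian pair} with parameter $\delta$ we mean $x$ and $x'=(1-\delta)x+\sqrt{\delta(2-\delta)}\,\xi$, where $x$ and $\xi$ are independent standard Gaussian vectors.

\begin{theorem}\label{th:main}
For every network $\cN$, every product distribution $\mu$ on $\bR^d$, and every $\delta\in(0,1]$,
$$\NS(\cN,\mu,\delta)\le\P\bigl[\,x\in S_\cN \mbox{ and } \pi_\cN(x')\ne\pi_\cN(x)\,\bigr]\le40\,\Gamma\sqrt\delta.$$
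The second inequality also holds when $(x,x')$ is a Gaussian pair with parameter $\delta$.
\end{theorem}

\begin{proof}
The first inequality holds because $f_\cN$ is a component of $\pi_\cN$.

Let $m=\lfloor1/\delta\rfloor\ge1/(2\delta)$. Draw $u$ and $v$ independently from $\mu$. Assign the coordinates $t=1,\dots,d$ independently to groups $0,1,\dots,m$, where each of the groups $1,\dots,m$ has probability $\delta$. For $\omega\in\Omega_m$, define $X(\omega)\in\bR^d$ by $X(\omega)_t=u_t$ if $t$ is in the group $0$, and
$$X(\omega)_t=\frac{u_t+v_t}2+\omega_i\,\frac{u_t-v_t}2\qquad\mbox{if $t$ is in the group $i\ge1$.}$$
For every fixed $\omega$ and $i$, the pair $(X(\omega),X(\omega^i))$ has the distribution of $(x,x')$. On the other hand, once $u$, $v$, and the groups are fixed, $X$ is an affine map. So $\cN$ composed with $X$ is a network with $m$ inputs and the same widths. We apply Theorem~\ref{th:cube} to it, divide by $m$, and average over $u$, $v$, and the groups. This bounds the probability by $28\,\Gamma/\sqrt m\le40\,\Gamma\sqrt\delta$.

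For a Gaussian pair, replace each input of $\cN$ by the normalized sum of a separate block of uniform signs, and apply the bound just proved. As the blocks grow, the pair of vectors of sums converges in distribution to the Gaussian pair, which has a density. The event in question is a finite Boolean combination of half-spaces in $\bR^{2d}$, so its topological boundary has measure zero and the probabilities converge.
\end{proof}

In the dense case, Theorem~\ref{th:main} says that {\em every} ReLU classifier satisfies
$$\P[f_\cN(x')\ne f_\cN(x)]\le40\sqrt\delta\,\prod_{l=1}^L(n_l+1).$$
On sparse inputs, the widths contribute only the factor $\sqrt\lambda$, and this factor occurs once, whatever the depth.

Our lower bounds use the sawtooth networks of \cite{mpcb14,te16}, placed on many rarely active half-spaces. Let $T(u)$ be the distance from $u\in\bR$ to the nearest even integer, and put
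$$Q:=k_1b_2\cdots b_L\ge B/3,\qquad R:=\lfloor n_1/k_1\rfloor.$$
Given affine functions $u_1,\dots,u_r$ on $\bR^d$, let $u(x):=\sum_j\rho(u_j(x))$. We call $x$ {\em regular} if at most one $u_j(x)$ is positive and $u(x)\le Q$.

\begin{lemma}\label{le:saw}
For any affine functions $u_1,\dots,u_r$ with $r\le R$, there is a network $\cN$ such that every regular $x$ belongs to $S_\cN$ and satisfies $f_\cN(x)=\vt(T(u(x))-\frac12)$.
\end{lemma}

\begin{proof}
Unused units get zero weights and biases. Let $v_j=k_1u_j/Q$. The first layer contains the units $\rho(v_j-i)$ for $j\le r$ and $0\le i<k_1$. Put
$$t_1:=\sum_{j=1}^r\Bigl(\rho(v_j)+2\sum_{i=1}^{k_1-1}(-1)^i\rho(v_j-i)\Bigr).$$
At a regular point, at most $k_1$ of these units are active and $t_1=T(k_1u/Q)$.

Let $l\ge2$. On $[0,1]$, the function $t\mapsto T(b_lt)$ has the $b_l-1\le n_l$ interior breakpoints $i/b_l$. It is an affine function plus a linear combination of one unit per breakpoint, and each such unit can be taken either as $\rho(i/b_l-t)$ or as $\rho(t-i/b_l)$. We use the first form for the $\lfloor(b_l-1)/2\rfloor$ leftmost breakpoints and the second form for the others. No $t$ activates units of both forms, so at most $\lceil(b_l-1)/2\rceil\le k_l$ units are active. With these units applied to $t_{l-1}$ in the layer $l$, we obtain an affine function $t_l$ of the outputs of the first $l$ layers that equals $T(b_lt_{l-1})$ at regular points.

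The function $T$ is even and $2$-periodic, so $T(bT(v))=T(bv)$ for every integer $b$. Hence $t_L=T(u)$ at regular points, and we take $g_\cN=t_L-\frac12$.
\end{proof}

\begin{theorem}\label{th:lower}
There is an absolute constant $c>0$ with the following property. For every $\delta\in(0,1]$ and all sufficiently large $d$, some network $\cN$ satisfies, for the uniform distribution $\mu$ on $\Omega_d$,
$$\NS(\cN,\mu,\delta)\ge c\,\min\{1,\Gamma_1\sqrt\delta\}.$$
\end{theorem}

\begin{proof}
Let $\varphi$ be the standard Gaussian density, and let $\theta_r$ be the point whose Gaussian upper tail is $1/(8r)$. The standard tail estimates give $1<\theta_1<2$, $\theta_r\le\theta_{r+1}\le2\theta_r$, $\varphi(\theta_r)\ge\theta_r/(8r)$, and $\theta_R\ge c_0\sqrt{\lambda_1}$ with an absolute constant $c_0>0$.

If $\theta_1\sqrt\delta>\frac12$, then $\delta>\frac1{16}$, and the classifier $\vt(x_1)$, with noise sensitivity $\delta/2$, suffices. Otherwise, consider the pairs $(q,r)$ in the order
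$$(1,1),(1,2),\dots,(1,R),(2,R),\dots,(Q,R),$$
and take the last one for which $q\theta_r\sqrt\delta\le\frac12$. Write $\theta=\theta_r$. Each step at most doubles $q\theta_r$, so
\begin{equation}\label{eq:choice}
\min\{\tfrac14,Q\theta_R\sqrt\delta\}\le q\theta\sqrt\delta\le\tfrac12.
\end{equation}
By the limit argument from the proof of Theorem~\ref{th:main}, it is enough to prove the bound for a Gaussian pair $(x,x')$ in $\bR^r$.

Apply Lemma~\ref{le:saw} to $u_j(x)=q\theta(x_j-\theta)$. For $i=1,\dots,q$, let $a_i=\theta+(i-\frac12)/(q\theta)$. Let $E_{i,j}$ be the event that
$$a_i-\sqrt\delta<x_j<a_i<x'_j<a_i+\sqrt\delta$$
and that all the other coordinates of $x$ and $x'$ are at most $\theta$. On this event, (\ref{eq:choice}) gives $i-1<u(x)<i-\frac12<u(x')<i$. Thus both points are regular and $f_\cN(x)\ne f_\cN(x')$. The $qr$ events $E_{i,j}$ are disjoint.

The interval prescribed for $x_j$ lies in $[\theta,\theta+1/\theta]$, where $\varphi\ge e^{-3/2}\theta/(8r)$. Given such an $x_j$, the variable $x'_j$ is Gaussian with mean $(1-\delta)x_j$ and variance between $\delta$ and $2\delta$. The interval prescribed for $x_j'$ lies within $2\sqrt\delta+2\theta\delta\le3\sqrt\delta$ of this mean, so its conditional probability is at least $\varphi(3)/\sqrt2$. The condition on the other coordinates is independent of these two and has probability at least $1-2r/(8r)=\frac34$. Therefore
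$$\sum_{i,j}\P[E_{i,j}]\ge qr\cdot\frac{e^{-3/2}\theta\sqrt\delta}{8r}\cdot\frac{\varphi(3)}{\sqrt2}\cdot\frac34.$$
The statement follows from (\ref{eq:choice}) and $Q\theta_R\ge c_0\Gamma_1/3$.
\end{proof}

The most sensitive Boolean function is the {\em parity} $\chi:\Omega_m\to\{0,1\}$, the number of negative coordinates modulo $2$. The next theorem determines, up to a constant factor, the largest $m$ for which a network can predict it with a constant advantage. Its second part uses a random union of half-spaces, as does the lower bound in \cite{ka14}.

\begin{theorem}\label{th:parity}
For a network $\cN$ with $m$ inputs, let $G_\cN=\{x\in\Omega_m\cap S_\cN \mid f_\cN(x)=\chi(x)\}$. Then:\\
(i) every network satisfies $\P[G_\cN]\le\frac12+14\,\Gamma/\sqrt m$;\\
(ii) if $1024\le m\le\Gamma_1^2/81$, some network satisfies $\P[G_\cN]\ge\frac12+\frac1{300}$.
\end{theorem}

\begin{proof}
(i) For each $i$, both $x$ and $x^i$ lie in $G_\cN$ with probability at least $2\P[G_\cN]-1$, and in that case $f_\cN(x)\ne f_\cN(x^i)$. So Theorem~\ref{th:cube} gives $m(2\P[G_\cN]-1)\le28\,\Gamma\sqrt m$.

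(ii) Let $\beta_i$ be the measure of a Hamming ball of radius $i$, with $\beta_i=0$ for $i<0$. Let $s$ be the least integer with $\beta_s\ge1/(100R)$, and write $\beta=\beta_s$. Every Hamming sphere has measure at most $1/\sqrt m$, so $\beta\le\frac1{100}+\frac1{32}\le\frac1{24}$. In particular, $s<h:=\lfloor m/2\rfloor$. The integer $r=\min\{R,\lfloor1/(24\beta)\rfloor\}$ satisfies
$$\tfrac1{100}\le r\beta\le\tfrac1{24}.$$

We first show that
\begin{equation}\label{eq:shell}
\beta_{s-Q}\le\beta/16.
\end{equation}
We may assume $s\ge Q$. Partial sums of a log-concave sequence are log-concave, so $\beta_{i-1}/\beta_i$ is nondecreasing in $i$. For $\kappa=\beta_{s-1}/\beta_s$, it follows that
$$\beta_{s-Q}\le\kappa^Q\beta,\qquad \kappa^{h-s+1}\le\frac{\beta_{s-1}}{\beta_h}\le\frac1{50R}.$$
Hoeffding's inequality gives $1/(100R)\le\beta\le e^{-2(h-s)^2/m}$. As $m\ge1024$, we get
$$h-s+1\le1+\sqrt{\tfrac12m\ln(100R)}\le\sqrt{m\ln(50R)}.$$
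Hence $\kappa^Q\le\exp(-Q\sqrt{\ln(50R)/m})$. Since $\ln(50R)\ge\lambda_1$, $Q\ge B/3$, and $\sqrt m\le\Gamma_1/9$, this is at most $e^{-3}$, which proves (\ref{eq:shell}).

Choose centers $a_1,\dots,a_r$ independently and uniformly among the points $a\in\Omega_m$ with $\chi(a)\equiv s+1 \pmod 2$. Apply Lemma~\ref{le:saw} to
$$u_j(x)=s+1-\tfrac12(m-a_j\cdot x),$$
where the subtracted term is the Hamming distance from $x$ to $a_j$. On the cube, $u_j(x)$ is an integer congruent to $\chi(x)$ modulo $2$, and it is positive exactly on the ball of radius $s$ around $a_j$. So at a regular point, $f_\cN=\chi$ if the point lies in one of the balls, and $f_\cN=0$ otherwise.

Let $V$ be the set of points with $\chi=1$ that lie in some ball, and let $Z$ be the set of points that are not regular. Every regular point of $V\cup\{\chi=0\}$ belongs to $G_\cN$, whence
$$\P[G_\cN]\ge\tfrac12+\P[V]-\P[Z].$$
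The probability $p(x)$ that a fixed $x$ lies in the $j$-th ball satisfies $p(x)\le2\beta$ and $\E\,p(x)=\beta$. So the intersection of two of the balls has expected measure $\E\,p(x)^2\le2\beta^2$, and the sum over all pairs is at most $r^2\beta^2$. Together with (\ref{eq:shell}), this bounds the expectation of $\P[Z]$ by $r^2\beta^2+r\beta/16$.

In each ball, $\chi=1$ on the spheres of radii $s,s-2,\dots$. They carry at least half of its measure, because $s<m/2$. By Bonferroni's inequality, the expectation of $\P[V]$ is at least $r\beta/2-r^2\beta^2$. Thus for some choice of the centers,
$$\P[V]-\P[Z]\ge r\beta\bigl(\tfrac7{16}-2r\beta\bigr)\ge\tfrac1{100}\bigl(\tfrac7{16}-\tfrac1{12}\bigr)\ge\tfrac1{300}.$$
\end{proof}

For example, a dense network with $L$ hidden layers of width $n$ that agrees with parity on $51\%$ of $\Omega_m$ must have $(n+1)^L=\Omega(\sqrt m)$, however large its weights are.

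Skip connections matter only for the exact growth factor in the lower bounds. Without them, the layer $l$ can compute $T(k_lt)$ in the same way as the first layer. Theorems~\ref{th:lower} and~\ref{th:parity}(ii) then hold with $k_1\cdots k_L\ge3^{-L}B$ in place of $B$.

\section{Learnability of deep ReLU networks}\label{sec:learn}

Let $(x,y)$ be drawn from a distribution on $\bR^d\times\{0,1\}$. Nothing is assumed about the labels. A learner is compared with the best network, which is charged for its errors and for its non-sparse inputs:
$${\rm opt}:=\inf_\cN\,\P[\,x\notin S_\cN \mbox{ or } f_\cN(x)\ne y\,].$$
In the dense case, this is the usual benchmark of agnostic learning.

We use the $L_1$ polynomial regression algorithm of Kalai, Klivans, Mansour, and Servedio \cite[Theorem~5 and its proof]{kkms08}. Given a degree $D$, numbers $\ve,\zeta\in(0,1)$, and independent samples, it runs in time polynomial in $(d+1)^D$, $1/\ve$, and $\ln(1/\zeta)$. With probability at least $1-\zeta$, it returns a classifier $h$ satisfying
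\begin{equation}\label{eq:kkms}
\P[h(x)\ne y]\le\inf_{\deg p\le D}\E|y-p(x)|+\ve/2.
\end{equation}
The approximating polynomial below is the one used by Feldman, Kothari, and Vondr\'ak \cite{fkv17}; see \cite{psw26} for its Gaussian version.

\begin{theorem}\label{th:learn}
Let the distribution of $x$ be a product distribution on $\Omega_d$ or the standard Gaussian distribution, and let $\ve\in(0,\frac12)$. There is a degree
$$D=O\bigl(\Gamma^2\ve^{-2}\ln(1/\ve)\bigr)$$
for which $L_1$ polynomial regression, in time polynomial in $(d+1)^D$ and $\ln(1/\zeta)$, returns with probability at least $1-\zeta$ a classifier with error at most ${\rm opt}+\ve$.
\end{theorem}

\begin{proof}
Fix a network $\cN$ and let $F=f_\cN\one_{S_\cN}$. Put $\delta=(\ve/(320\,\Gamma))^2$ and $D=\lceil\delta^{-1}\ln(4/\ve)\rceil$. Let $x'$ be the resampled copy of $x$, or its Gaussian partner, as in Theorem~\ref{th:main}. If $F(x)\ne F(x')$, then the two patterns differ and at least one of the two points is sparse. The pair is exchangeable, so
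$$\E|F(x)-F(x')|\le80\,\Gamma\sqrt\delta=\ve/4.$$
Thus the function $F_\delta(x):=\E[F(x')\mid x]$ satisfies $\E|F-F_\delta|\le\ve/4$.

In the expansion of $F$ in the orthogonal polynomials of the distribution of $x$, passing to $F_\delta$ multiplies the component of degree $i$ by $(1-\delta)^i$ (see \cite[Chapters~8 and~11]{od14}). Let $p$ be the part of $F_\delta$ of degree at most $D$. Then $\E|F_\delta-p|\le\|F_\delta-p\|_2\le e^{-\delta D}\le\ve/4$. Consequently,
$$\E|y-p(x)|\le\P[F(x)\ne y]+\ve/2\le\P[\,x\notin S_\cN \mbox{ or } f_\cN(x)\ne y\,]+\ve/2.$$
Take the infimum over $\cN$ and apply (\ref{eq:kkms}).
\end{proof}

For layers of width $n$ with at most $k$ active units, the exponent is
$$O\bigl((2k+1)^{2L}\ln(en/k)\,\ve^{-2}\ln(1/\ve)\bigr).$$
At a fixed depth and accuracy, the running time is therefore quasi-polynomial for polynomial $n$ and polylogarithmic $k$. This remains true if each layer activates at most $k$ units only {\em on average}. Indeed, for $k_l=\min\{n_l,\lceil Lk/\ve\rceil\}$, Markov's inequality gives $\P[x\notin S_\cN]\le\ve$.

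Real-valued outputs can be learned as well. Here a bound on the range takes the place of the bounds on the weights in \cite{adkm24}. Let $\bar g_\cN=\min\{1,\rho(g_\cN)\}$.

\begin{corollary}\label{co:real}
Let $x$ be distributed as in Theorem~\ref{th:learn} and let $y\in[0,1]$. Within a time bound of the same form, one can find a function $h$ that satisfies, with probability at least $1-\zeta$,
$$\E|h(x)-y|\le\inf_\cN\bigl(\E|\bar g_\cN(x)-y|+\P[x\notin S_\cN]\bigr)+\ve.$$
\end{corollary}

\begin{proof}
Let $K=\lceil3/\ve\rceil$. For each $t\in\{0,\frac1K,\dots,\frac{K-1}K\}$, apply Theorem~\ref{th:learn} with the parameters $\ve/3$ and $\zeta/K$ to the labels $\vt(y-t)$. Let $h$ be the average of the $K$ classifiers obtained. The average of the labels $\vt(y-t)$ is within $1/K$ of $y$, so $\E|h(x)-y|$ is at most $1/K$ plus the average error of these classifiers. For any $\cN$, the function $\vt(\bar g_\cN-t)=\vt(g_\cN-t)$ is computed by a network with the same set of sparse inputs. Its error, averaged over $t$, is at most $\E|\bar g_\cN(x)-y|+1/K$. The claim follows since $2/K+\ve/3\le\ve$.
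\end{proof}

Finally, we show that the exponent $\Gamma^2$ cannot be reduced in the statistical query model \cite{ke98}. In this model, an algorithm submits functions $\psi$ of $(x,y)$ with values in $[-1,1]$ and receives $\E\,\psi(x,y)$ up to an additive {\em tolerance} $\alpha$. We combine Theorem~\ref{th:parity} with the standard argument for parities \cite{ke98,blal94}.

\begin{theorem}\label{th:sq}
Let $m=\lfloor\Gamma_1^2/81\rfloor\ge1024$ and $d\ge m^2$. Suppose that an algorithm makes at most $q$ queries of tolerance $\alpha$ and, whenever $x$ is uniform on $\Omega_d$, returns with probability at least $\frac12$ a classifier with error at most ${\rm opt}+\frac1{600}$. Then
$$q/\alpha^2\ge\tfrac14\,d^{\,m/2}.$$
\end{theorem}

\begin{proof}
For a set $J$ of $m$ coordinates, let the label be the parity $\chi_J(x)$ of these coordinates. By Theorem~\ref{th:parity}(ii), ${\rm opt}\le\frac12-\frac1{300}$.

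Fix the random choices of the algorithm, and answer every query as if the label were an independent fair coin. For a query $\psi$, this answer differs from the true expectation by the Fourier coefficient of $\frac12(\psi(x,0)-\psi(x,1))$ at $J$. By Parseval's identity, the difference exceeds $\alpha$ in absolute value for at most $\alpha^{-2}$ sets $J$. So all the answers are admissible for all but $q\alpha^{-2}$ sets.

If the resulting classifier $h$ has error at most $\frac12-\frac1{600}$, then the Fourier coefficient of $(-1)^h$ at $J$ is at least $\frac1{300}$. This holds for at most $300^2$ sets $J$. Consider an oracle that gives the above answers whenever they are admissible. Averaging over the random choices of the algorithm, we get
$$q\alpha^{-2}+300^2\ge\frac12\binom dm\ge\frac12\Bigl(\frac dm\Bigr)^m\ge\frac12\,d^{\,m/2}.$$
It remains to note that $300^2\le\frac14d^{\,m/2}$.
\end{proof}

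\section{Conclusion}\label{sec:disc}

We proved that a ReLU layer with $n$ units, restricted to the inputs that activate at most $k$ of them, multiplies the boundary of the input partition by at most $\min\{n,2k\}+1$, up to an additive term controlled by concentration of measure. This determines the worst-case noise sensitivity up to an absolute constant for dense networks of arbitrary widths, and for sparsely activated networks whose first layer has the largest ratio $n_l/k_l$. It also answers the question about depth left open in \cite{adkm24}: the computational benefit of sparse activation persists at every depth. The exponent of the running time grows only logarithmically with the width, while each additional layer multiplies it by $(2k+1)^2$. For agnostic learning by statistical queries, both dependences are necessary.

The upper bounds use only the fact that the activation function is affine on $(-\infty,0]$ and on $(0,\infty)$. They therefore apply also to leaky ReLU and Heaviside hidden units. They do not cover smooth activations, or sparsity enforced by selecting the $k$ largest units, since the set on which a unit is selected need not be a half-space within a cell.

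Our lower bound for learning concerns a fixed accuracy and labels that no network needs to fit exactly. It remains open to find the optimal joint dependence on $\Gamma$ and $\ve$, and to decide whether a smaller exponent is possible for noiseless labels or for networks that are sparse at every point of the cube.

\begin{thebibliography}{99}

\bibitem{adkm24} P. Awasthi, N. Dikkala, P. Kamath, R. Meka. Learning neural networks with sparse activations. {\em COLT}, 2024.

\bibitem{bks99} I. Benjamini, G. Kalai, O. Schramm. Noise sensitivity of Boolean functions and applications to percolation. {\em Publ. Math. IH\'ES} 90, 1999.

\bibitem{bow10} E. Blais, R. O'Donnell, K. Wimmer. Polynomial regression under arbitrary product distributions. {\em Machine Learning} 80, 2010.

\bibitem{blal94} A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour, S. Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. {\em STOC}, 1994.

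\bibitem{dkl19} G. De Palma, B. Kiani, S. Lloyd. Random deep neural networks are biased towards simple functions. {\em NeurIPS}, 2019.

\bibitem{fkv17} V. Feldman, P. Kothari, J. Vondr\'ak. Tight bounds on $\ell_1$ approximation and learning of self-bounding functions. {\em ALT}, 2017.

\bibitem{gbb11} X. Glorot, A. Bordes, Y. Bengio. Deep sparse rectifier neural networks. {\em AISTATS}, 2011.

\bibitem{jsz23} J. Jonasson, J. E. Steif, O. Zetterqvist. Noise sensitivity and stability of deep neural networks for binary classification. {\em Stochastic Process. Appl.} 165, 2023.

\bibitem{kkms08} A. T. Kalai, A. R. Klivans, Y. Mansour, R. A. Servedio. Agnostically learning halfspaces. {\em SIAM J. Comput.} 37, 2008.

\bibitem{ka11} D. M. Kane. The Gaussian surface area and noise sensitivity of degree-$d$ polynomial threshold functions. {\em Comput. Complexity} 20, 2011.

\bibitem{ka14} D. M. Kane. The average sensitivity of an intersection of half spaces. {\em STOC}, 2014.

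\bibitem{ke98} M. Kearns. Efficient noise-tolerant learning from statistical queries. {\em J. ACM} 45, 1998.

\bibitem{kos04} A. R. Klivans, R. O'Donnell, R. A. Servedio. Learning intersections and thresholds of halfspaces. {\em J. Comput. System Sci.} 68, 2004.

\bibitem{ku26} V. K\r{u}rkov\'a. Theoretical lower bounds on the robustness of deep ReLU networks. arXiv:2602.18674, 2026.

\bibitem{lial23} Z. Li et al. The lazy neuron phenomenon: on emergence of activation sparsity in transformers. {\em ICLR}, 2023.

\bibitem{mpcb14} G. Mont\'ufar, R. Pascanu, K. Cho, Y. Bengio. On the number of linear regions of deep neural networks. {\em NeurIPS}, 2014.

\bibitem{od14} R. O'Donnell. {\em Analysis of Boolean Functions}. Cambridge University Press, 2014.

\bibitem{pe04} Y. Peres. Noise stability of weighted majority. arXiv:math/0412377, 2004.

\bibitem{psw26} L. Pesenti, L. Slot, M. Wiedmer. Agnostic learning in (almost) optimal time via Gaussian surface area. Preprint, 2026.

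\bibitem{te16} M. Telgarsky. Benefits of depth in neural networks. {\em COLT}, 2016.

\end{thebibliography}

\end{document}
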